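# Block Coordinate Descent with Nonseparable Constraints: A Short Convergence Proof and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Yuan, Yuan and Sun (2024) asserts that two randomized block coordinate descent (BCD) methods converge linearly on any convex feasible set under a Luo–Tseng error bound. We show that the statement is false as printed, and we give a short proof of a corrected one. For one linear equality constraint, which covers every convex application in that paper, an explicit random trial step proves the linear rate for both methods and all block sizes $k\ge2$. The same step gives the optimality hierarchy. For arbitrary constraints, we prove linear convergence up to any positive tolerance. A three-dimensional example shows that this tolerance cannot be removed, even on a compact convex set.

## 1 Introduction

We revisit the analysis by Yuan, Yuan and Sun (2024), cited below as [YYS], of the problem
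$$\min_{x\in\mathbb R^n}F(x)\triangleq f(x)+h(x)+g(x),\quad s.t.\ x\in\Omega\triangleq\{x\mid u(x)=0\}.\tag{1}$$
Our standing assumptions are as follows.

**(i)** The set $D\triangleq\Omega\cap\operatorname{dom}h$ is nonempty, and $F$ is bounded below on it.

**(ii)** $f$ is convex and $C^1$. For a symmetric matrix $Q$ and all $x,y\in\Omega$, it satisfies $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac12\|y-x\|_Q^2$.

**(iii)** $h(x)=\sum_ih_i(x_i)$, with each $h_i:\mathbb R\to\mathbb R\cup\{+\infty\}$ closed and convex.

**(iv)** $g:\mathbb R^n\to\mathbb R$ is concave.

A closed convex function of one variable is continuous on its domain, so $F$ is continuous on $D$.

• **Existing Challenges.** The main result of [YYS] is the rate theorem, stated as Theorem 6.7 for the method BCD-g and as Theorem 6.8 for BCD-l-$k$. Its proof has two gaps. First, it applies $\mathbb E_B\langle x_B,d_B\rangle=\frac kn\langle x,d\rangle$ to vectors that depend on the random block $B$. Second, it replaces the distance to the stationary set by the distance to an arbitrary stationary point. Section 7 shows that both gaps affect the conclusion. **The theorem therefore cannot be proved at its printed strength.**

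• **Our Contributions.**

**(i)** We prove a corrected rate theorem (Theorem 6.3). One argument handles both methods and every proximal parameter $\theta>0$. It needs no optimality conditions for the subproblems, no weighted-distance recursion, and no decomposition into elementary vectors.

**(ii)** We derive the contraction factors of [YYS] under explicit conditions (Corollary 6.4), and prove almost sure linear convergence of the iterates (Corollary 6.5).

**(iii)** We give counterexamples showing why the statement must change.

• **Organization.** Sections 2 and 3 cover applications and earlier work. Section 4 recalls the methods and constructs the trial step. Sections 5 and 6 treat optimality and convergence, Section 7 gives the counterexamples, and Section 8 concludes. The whole proof of the rate theorem consists of inequalities (2) and (3) and Appendices A and C.2.

• **Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|d\|_Q^2=d^\top Qd$, and $\odot$ for the entrywise product. The symbols $e_i$, $\mathcal I_\Omega$ and $\partial g$ denote a unit vector, an indicator function and the set of supergradients. A block $B$ is a $k$-element subset of $\{1,\dots,n\}$, with $2\le k\le n$, and $\mathbb E_B$ is the uniform average over blocks. We set
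$$\overline H\triangleq\max_B\|Q_{BB}\|,\qquad L\triangleq\overline H+\theta,\qquad\mu\triangleq\frac{k(k-1)}{n(n-1)}.$$
Thus $\mu$ is the probability that $B$ contains two given indices.

## 2 Motivating Applications

Three of the four models in [YYS] have a convex feasible set: sparse index tracking and two penalized binary problems. In each, $h$ carries the bounds on the variables and the coupling constraint is $\sum_ix_i=c$. So $\Omega$ may be taken to be a hyperplane. The fourth model, non-negative sparse PCA, is posed on a sphere. It lies outside the rate theorem of [YYS], but falls under case (b) of Theorem 6.3.

Hyperplanes are in fact the only convex sets defined by one regular equation. Suppose $u$ is $C^1$, $\nabla u\ne0$ on $\Omega$, and $\Omega$ is convex. For $x\in\Omega$, the function $u$ vanishes on each segment from $x$ to a point of $\Omega$, so $\Omega\subseteq x+\nabla u(x)^\perp$. By the implicit function theorem, $\Omega$ is open in this hyperplane. It is also closed, so the two sets coincide.

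## 3 Related Work

### 3.1 Error Bound Analyses

Combining sufficient decrease, an error bound and an estimate of the objective gap is the scheme of Luo and Tseng (1993), which we follow. The proof in [YYS] extends the single-coordinate analysis of Yuan (2023). Yang et al. (2026) derive expected and almost sure rates for abstract randomized methods. They assume an inequality between the objective gap and a residual, whereas here such an inequality is what must be proved.

### 3.2 Linearly Coupled Constraints

Comparing a random step with a trial point is standard in the separable case (Richtárik and Takáč, 2014). The closest predecessors of our Lemma 4.2 are inequality (9) of Necoara and Patrascu (2014) and Lemma 7 of Patrascu and Necoara (2015); see also Reddi et al. (2014). Both give this type of estimate for pair updates on a hyperplane. They rely on the conformal realization theorem of Rockafellar (1969) and a superadditivity lemma of Tseng and Yun (2009).

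We replace these two tools by one formula, valid for every $k$. It adapts the familiar product solution of a balanced transportation problem.

### 3.3 Counterexamples

Cycling of coordinate methods goes back to Powell (1973). Bolte and Pauwels (2022) use nested polygonal level sets to make alternating minimization fail to converge. Our spiral in Section 7.1 draws on that picture, and also satisfies a global error bound.

## 4 The Block Coordinate Descent Methods

For each $x\in D$, fix a supergradient $s\in\partial g(x)$. For $\theta>0$, define
$$\begin{aligned}
\mathcal M_x(d)&\triangleq f(x)+\langle\nabla f(x),d\rangle+\tfrac12\|d\|^2_{Q+\theta I}+h(x+d)+g(x+d),\\
\mathcal N_x(d)&\triangleq f(x)+g(x)+\langle\nabla f(x)+s,d\rangle+\tfrac12\|d\|^2_{Q+\theta I}+h(x+d),\\
\Phi_x(d)&\triangleq f(x)+g(x)+\langle\nabla f(x)+s,d\rangle+\tfrac L2\|d\|^2+h(x+d).
\end{aligned}$$
All three equal $F(x)$ at $d=0$. Call $d$ a *$B$-step* if it vanishes outside $B$ and $x+d\in D$.

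**Algorithm 1** ([YYS]). Start from $x^0\in D$. At iteration $t$, write $x=x^t$.

- **(S1)** Draw $B=B^t$ uniformly and independently of the past.
- **(S2)** Choose a $B$-step $\bar d$ minimizing $\mathcal M_x$ (BCD-g) or $\mathcal N_x$ (BCD-l-$k$).
- **(S3)** Set $x^{t+1}=x^+\triangleq x+\bar d$.

As in [YYS], the minimizers are assumed to exist. Ties are broken by any fixed rule.

By the upper bound on $f$, the concavity of $g$ and the definition of $L$, every $B$-step satisfies
$$F(x+d)+\tfrac\theta2\|d\|^2\le\mathcal M_x(d)\le\mathcal N_x(d)\le\Phi_x(d).$$
Each method minimizes one of the two middle terms. Hence both satisfy
$$F(x^+)+\tfrac\theta2\|x^+-x\|^2\le\Phi_x(d)\quad\text{for every $B$-step }d.\tag{2}$$

We would like to test (2) with the restriction of $y-x$ to $B$, for a target $y\in D$. That step is usually infeasible, but shrinking its entries repairs it.

**Lemma 4.1. (Balanced Weights, Proof in Appendix A.1)** Let $\langle a,v\rangle=0$. There are vectors $\tau^B\in[0,1]^n$, vanishing outside $B$, such that $\langle a,\tau^B\odot v\rangle=0$ for every $B$ and $\mathbb E_B[\tau_i^B]=\mu$ for every $i$.

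**Lemma 4.2. (Comparison Inequality, Proof in Appendix A.2)** If $\Omega$ is a hyperplane, then for both methods and all $x,y\in D$,
$$\mathbb E_B\big[F(x^+)+\tfrac\theta2\|x^+-x\|^2\big]\le(1-\mu)F(x)+\mu\,\Phi_x(y-x).$$

## 5 Optimality Analysis

**Definition 5.1. (Stationarity)** A point $x\in D$ is *coordinate-wise stationary* (a CWS-point) if $d=0$ minimizes $\mathcal M_x$ over the $B$-steps for every $B$. For convex $\Omega$, it is *critical* if $0\in\nabla f(x)+\partial g(x)+\partial(h+\mathcal I_\Omega)(x)$.

**Remarks.** [YYS] write $\partial h+\partial\mathcal I_\Omega$ for the last term. On a hyperplane the two agree if $h$ is polyhedral, as in their applications, or if $\Omega$ meets the relative interior of $\operatorname{dom}h$ (Rockafellar, 1970, Theorem 23.8).

**Definition 5.2. (Bounded Nonconvexity, [YYS])** For $\rho,\epsilon\ge0$, we call $g$ *$\rho$-$\epsilon$ bounded nonconvex* if, for all $x,y$ and $s\in\partial g(x)$,
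$$g(x)+\langle s,y-x\rangle\le g(y)+\tfrac\rho2\|y-x\|^2+\epsilon.$$

Adding the gradient inequality for the convex function $f$ gives
$$\Phi_x(y-x)\le F(y)+\tfrac{L+\rho}2\|y-x\|^2+\epsilon.\tag{3}$$
A $C$-Lipschitz $g$ satisfies the definition for every $\epsilon>0$ with $\rho=2C^2/\epsilon$, because $2C\|v\|\le\epsilon+C^2\|v\|^2/\epsilon$.

**Theorem 5.3. (Optimality Hierarchy, Proof in Appendix B)** Every optimal point is a CWS-point. If $\Omega$ is a hyperplane, every CWS-point $\ddot x$ is critical. If in addition $g$ is $\rho$-$\epsilon$ bounded nonconvex, then $F(\ddot x)\le F(y)+\frac{L+\rho}2\|y-\ddot x\|^2+\epsilon$ for all $y\in D$.

**Remarks.** Convexity of $\Omega$ does not suffice. Take $\Omega=\{x\in\mathbb R^3\mid x_1=x_2=x_3\}$, $k=2$ and $F=f=\frac12\|x\|^2$. Every feasible point is a CWS-point, but only the origin is critical.

## 6 Convergence Analysis

Let $\mathcal A_B(x)$ be the set of minimizers in (S2). As in the proofs of [YYS], the residual is $\mathcal R(x)\triangleq\mathbb E_B[\operatorname{dist}(0,\mathcal A_B(x))]$.

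**Theorem 6.1. (Global Convergence, Proof in Appendix C.1)** For any $\Omega$, both methods satisfy $F(x^{t+1})\le F(x^t)-\frac\theta2\|x^{t+1}-x^t\|^2$ and
$$\sum_{t\ge0}\mathbb E[\mathcal R(x^t)^2]\le\sum_{t\ge0}\mathbb E\|x^{t+1}-x^t\|^2\le\tfrac2\theta\big(F(x^0)-\inf_DF\big).$$

**Assumption 6.2. (Luo–Tseng Error Bound)** For a nonempty set $\mathcal X\subseteq D$, there are $\delta>0$ and $\varpi\in(0,\infty]$ such that
$$\operatorname{dist}(x,\mathcal X)\le\delta\,\mathcal R(x)\quad\text{whenever }x\in D,\ F(x)\le F(x^0),\ \mathcal R(x)\le\varpi.$$

[YYS] state this with $\mathcal X$ the stationary set. Their proofs use it with $\mathcal X$ a single point and $\varpi=\infty$. We allow both versions.

**Theorem 6.3. (Convergence Rate for BCD-g and BCD-l-$k$, Proof in Appendix C.2)** Let Assumption 6.2 hold. Put $F^\star\triangleq\sup_{\mathcal X}F$ and $q^t\triangleq F(x^t)-F^\star$. Suppose $q^0>0$, since otherwise $q^t\le0$ for all $t$. Consider any one of the following cases.

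- **(a)** $\Omega$ is a hyperplane and $g$ is $\rho$-$\epsilon$ bounded nonconvex, with $\epsilon\ge0$. Put
$$K_1\triangleq\max\Big\{\frac1\mu,\ \frac{(L+\rho)\delta^2}\theta\Big\}.$$
- **(b)** $\Omega$ is arbitrary, $\epsilon>0$, and $F$ is $G$-Lipschitz on $D$. Put $K_1\triangleq G^2\delta^2/(2\theta\epsilon)$.
- **(c)** $\Omega$ is arbitrary, $\epsilon>0$, and $\mathcal X$ is compact, for instance a single point. By continuity, choose $r>0$ such that $F\le F^\star+\epsilon$ at all points of $D$ within distance $r$ of $\mathcal X$. Put $K_1\triangleq2q^0\delta^2/(\theta r^2)$.

Let $K\triangleq\max\{1,K_1,2q^0/(\theta\varpi^2)\}$ and $\kappa\triangleq1-1/K$. Then both methods satisfy:

**(i)** $\mathbb E_{B^t}[q^{t+1}]-\epsilon\le\kappa\,(q^t-\epsilon)$.

**(ii)** $\mathbb E[q^t]\le\kappa^tq^0+\epsilon$.

**(iii) (Iteration Complexity)** If $0<\sigma\le2q^0$ and $\epsilon\le\sigma/2$, then $\mathbb E[q^t]\le\sigma$ for all $t\ge K\ln(2q^0/\sigma)$.

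To compare with [YYS], put $p=k/n$, $c_1=p\min_B\|Q_{BB}\|+\theta$, $c_2=p\overline H+\theta$, and
$$\kappa_1=1+\frac{k\rho}\theta+\big(c_2-(1-p)\rho\big)\frac{\delta^2}\theta,\qquad\kappa_2=1+\Big(1+\frac{p\rho}{c_1}\Big)\frac{c_2\delta^2}\theta.$$
For convex $\Omega$, with the gap measured from any stationary point, part (ii) of their theorems claims
$$\begin{aligned}
\mathbb E[q^t]&\le(1-p/\kappa_1)^tq^0+2\epsilon&&\text{for BCD-g, when }\rho<c_1,\\
\mathbb E[q^t]&\le(1-p/\kappa_2)^tq^0+\epsilon&&\text{for BCD-l-}k.
\end{aligned}\tag{4}$$
Their part (i) is an auxiliary recursion, and their part (iii) solves (4) for $t$.

**Corollary 6.4. (The Printed Factors, Proof in Appendix C.3)** In the setting of Theorem 6.3:

**(i)** The bounds (4) hold once $\delta$ is replaced by $\max\{\delta,\sqrt K\}$, which is also a valid constant in Assumption 6.2.

**(ii)** In case (a) with $\varpi=\infty$ and $\delta^2\ge1/\mu$, no replacement is needed for BCD-l-$k$. The same is true for BCD-g if $\rho\le(1-p)\theta$.

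**Remarks.** We do not decide whether (4) always holds with the smallest valid $\delta$ in case (a) with $\varpi=\infty$. Theorem 6.3 gives an explicit rate for every valid $\delta$.

When there are several stationary values, the iterates may pass below $F^\star$. The next result gives a rate to their actual limit. Its finiteness hypothesis plays the role of the separation assumption of Luo and Tseng (1993).

**Corollary 6.5. (Convergence of the Iterates, Proof in Appendix C.4)** Let Assumption 6.2 and case (a) hold with $\epsilon=0$. Suppose $\mathcal X$ is compact and $F$ takes finitely many values on it. Then, whatever the sign of $q^0$, the iterates almost surely converge R-linearly to a point of $\mathcal X$.

## 7 Geometric Analyses of Three Counterexamples

In each example $\Omega$ is convex, $f$ is linear and $Q=0$. The error bound holds on all of $D$, with $\mathcal X$ the full stationary set and $\varpi=\infty$. The conclusions apply to both methods.

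### 7.1 General Convex Constraints: A Sublinear Spiral

Define the convex functions
$$\phi_1=|x_2|+(x_1+2x_2)^2,\qquad\phi_2=|x_1|+(x_2-2x_1)^2,\qquad\phi=\max\{\phi_1,\phi_2\}.$$

**Theorem 7.1. (Proof in Appendix D.1)** Let $n=3$, $k=2$, $\theta=\frac12$, $f(x)=x_3$, $h=g=0$, and
$$\Omega=\{x\mid\phi(x_1,x_2)\le x_3\le\tfrac1{30}\},\qquad u=\operatorname{dist}(\cdot,\Omega)^2.$$
The origin is the only optimal point, the only CWS-point and the only critical point. Moreover, $\|x\|\le27\,\mathcal R(x)$ on $\Omega$. Yet there is a feasible $x^0\ne0$ such that every sequence of blocks gives
$$F(x^t)-F(0)\ge\frac1{1/F(x^0)+13t}.$$

**Remarks.** Here $\rho=\epsilon=0$, so (4) fails, as does any other linear rate. Thus $\epsilon>0$ is necessary in cases (b) and (c). The complexity $O(\sigma^{-1}\ln\sigma^{-1})$ obtained from case (b) with $\epsilon=\sigma/2$ is sharp up to the logarithm.

### 7.2 The Reference Point Cannot Be Arbitrary

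**Theorem 7.2. (Proof in Appendix D.2)** Let $n=k=2$, $\theta=3$, $\Omega=\{x_1+x_2=1\}$, $f=x_1$, $h=\mathcal I_{\ge0}$ and $g=-\|x\|^2$. Thus $\rho=2<c_1$ and $\epsilon=0$. The error bound holds with $\delta=3/2$. The point $e_2$ is optimal, but from $x^0=e_1$ we have $F(x^t)-F(e_2)=1$ for all $t$.

### 7.3 The Auxiliary Recursion Fails on a Hyperplane

For $Q=0$ and $g=0$, part (i) of the rate theorems in [YYS] reads
$$\mathbb E_{B^t}[r^{t+1}+q^{t+1}]\le r^t+(1-k/n)\,q^t,\qquad r^t\triangleq\tfrac\theta2\|x^t-\ddot x\|^2.\tag{5}$$

**Theorem 7.3. (Proof in Appendix D.3)** Let $n=3$, $k=2$, $\theta=1$, $\Omega=\{x_1+x_2+x_3=1\}$, $f=6(x_2+x_3)$, $h=\mathcal I_{\ge0}$ and $g=0$. The only stationary point is $\ddot x=e_1$, and the error bound holds with $\delta=3$. Inequality (5) fails at $x^0=e_2$.

## 8 Conclusion

On a hyperplane, one balanced trial step yields both the optimality hierarchy and the linear rate of the two BCD methods. On a general convex set, the error bound forces long steps, but those steps may gain too little for a linear rate. What survives there is linear convergence up to a positive tolerance.

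# Appendix

## A Proofs of Results in Section 4

### A.1 Proof of Lemma 4.1

Put $w_i=a_iv_i$. Since $\sum_iw_i=0$, the positive entries of $w$ sum to some $W\ge0$ and the negative entries sum to $-W$. For $i\in B$, define
$$\tau_i^B=\frac1W\sum_{j\in B:\ w_iw_j<0}|w_j|\quad\text{if }w_i\ne0,\qquad\tau_i^B=\frac{k-1}{n-1}\quad\text{if }w_i=0.$$
Set $\tau_i^B=0$ for $i\notin B$. All these numbers lie in $[0,1]$.

In the sum $\sum_i\tau_i^Bw_i$, each pair $\{i,j\}\subseteq B$ of opposite signs contributes $(w_i|w_j|+w_j|w_i|)/W=0$. Hence $\langle a,\tau^B\odot v\rangle=0$.

Each pair lies in $B$ with probability $\mu$. So $\mathbb E_B[\tau_i^B]=\mu W/W=\mu$ if $w_i\ne0$. If $w_i=0$, the mean is $\frac kn\cdot\frac{k-1}{n-1}=\mu$. ∎

### A.2 Proof of Lemma 4.2

Let $a$ be normal to $\Omega$, and apply Lemma 4.1 to $v=y-x$. The point $x+\tau^B\odot v$ lies in $\Omega$, and its $i$-th entry lies between $x_i$ and $y_i$. So $\tau^B\odot v$ is a $B$-step.

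The function $\Phi_x$ is separable: $\Phi_x(d)=F(x)+\sum_i\psi_i(d_i)$, with each $\psi_i$ convex and $\psi_i(0)=0$. Therefore
$$\begin{aligned}
\mathbb E_B\big[F(x^+)+\tfrac\theta2\|x^+-x\|^2\big]&\overset{①}{\le}F(x)+\sum_i\mathbb E_B[\psi_i(\tau_i^Bv_i)]\\
&\overset{②}{\le}F(x)+\mu\sum_i\psi_i(v_i)=(1-\mu)F(x)+\mu\,\Phi_x(v).
\end{aligned}$$
Step ① is (2). Step ② combines $\mathbb E_B[\tau_i^B]=\mu$ with $\psi_i(\tau v_i)\le\tau\psi_i(v_i)$ for $\tau\in[0,1]$. ∎

## B Proofs of Results in Section 5

*Proof of Theorem 5.3.* If $x$ is optimal, every $B$-step satisfies $\mathcal M_x(d)\ge F(x+d)\ge F(x)=\mathcal M_x(0)$.

Now let $x$ be a CWS-point and $\Omega$ a hyperplane. For every block, $x^+=x$ is a valid BCD-g update. Lemma 4.2 then gives $\Phi_x(0)\le\Phi_x(y-x)$ for all $y\in D$. So $y=x$ minimizes the convex function
$$y\mapsto\langle\nabla f(x)+s,y-x\rangle+\tfrac L2\|y-x\|^2+(h+\mathcal I_\Omega)(y).$$
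It follows that $-\nabla f(x)-s\in\partial(h+\mathcal I_\Omega)(x)$. The last claim follows from $F(x)\le\Phi_x(y-x)$ and (3). ∎

## C Proofs of Results in Section 6

### C.1 Proof of Theorem 6.1

Take $d=0$ in (2) and sum over $t$. Also, $\mathcal R(x)^2\le(\mathbb E_B\|x^+-x\|)^2\le\mathbb E_B\|x^+-x\|^2$. ∎

### C.2 Proof of Theorem 6.3

Fix $x=x^t$, and write
$$q=q^t,\qquad e=\operatorname{dist}(x,\mathcal X),\qquad\Delta=F(x)-\mathbb E_B[F(x^+)],\qquad S=\tfrac\theta2\,\mathbb E_B\|x^+-x\|^2.$$
By (2) with $d=0$ and Jensen's inequality, $q\le q^0$ and $\frac\theta2\mathcal R(x)^2\le S\le\Delta$. Since $\mathbb E_B[q^{t+1}]=q-\Delta$, claim (i) is equivalent to
$$q-\epsilon\le K\Delta.$$

If $\mathcal R(x)>\varpi$, then $K\Delta\ge K\theta\varpi^2/2\ge q^0\ge q$, as required. Otherwise the error bound gives $e^2\le2\delta^2S/\theta$, and we treat the three cases.

**Case (a).** We have
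$$q-\epsilon\overset{①}{\le}\frac{\Delta-S}\mu+\frac{L+\rho}2e^2\overset{②}{\le}K_1(\Delta-S)+K_1S=K_1\Delta.\tag{6}$$
Step ① inserts (3) into Lemma 4.2, uses $F(y)\le F^\star$, and takes the infimum over $y\in\mathcal X$. Step ② uses $\Delta\ge S$ and the bound on $e^2$.

**Case (b).** We have $q\le Ge\le\epsilon+G^2e^2/(4\epsilon)\le\epsilon+K_1\Delta$.

**Case (c).** Considering $e\le r$ and $e>r$ separately gives $q\le\epsilon+q^0e^2/r^2\le\epsilon+K_1\Delta$.

This proves (i). Taking expectations and iterating gives $\mathbb E[q^t]-\epsilon\le\kappa^t(q^0-\epsilon)$, hence (ii). Part (iii) follows from $\kappa^t\le\exp(-t/K)$. ∎

### C.3 Proof of Corollary 6.4

By Theorem 6.3(ii), it suffices to show $K\le\kappa_j/p$ for the relevant $j$. Since $c_1\le c_2$,
$$\frac{\kappa_1}p\ge\frac{c_2-(1-p)\rho}p\cdot\frac{\delta^2}\theta=\Big(\overline H+\rho+\frac{\theta-\rho}p\Big)\frac{\delta^2}\theta,\qquad\frac{\kappa_2}p\ge(L+\rho)\frac{\delta^2}\theta.$$
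Both lower bounds are at least $\delta^2$. For the first, this uses $\rho<c_1\le c_2$, which gives $(c_2-(1-p)\rho)/p\ge c_2\ge\theta$. This proves (i).

Under the hypotheses of (ii), we have $K=K_1$. The relevant lower bound is then at least $\delta^2\ge1/\mu$ and at least $(L+\rho)\delta^2/\theta$. ∎

### C.4 Proof of Corollary 6.5

Let $z^t$ be a point of $\mathcal X$ nearest to $x^t$, and let $F^\infty=\lim_tF(x^t)$. By Theorem 6.1, almost surely $\mathcal R(x^t)\to0$, and hence $\|x^t-z^t\|\to0$. Continuity and compactness give $F(z^t)\to F^\infty$. Since $F(\mathcal X)$ is finite, $F(z^t)=F^\infty$ for large $t$. For such $t$, the computation (6) with $y=z^t$ gives
$$F(x^t)-F^\infty\le K_1\Delta^t,$$
where $\Delta^t$ is the expected decrease at $x^t$.

Call iteration $t$ *good* if $B^t$ is the first block, in a fixed order, among those giving the largest decrease at $x^t$. Given the past, this has probability exactly $1/\binom nk$. These events are therefore independent, and the good iterations almost surely have positive density.

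A good iteration decreases $F$ by at least $\Delta^t$. For large $t$ it therefore multiplies $F(x^t)-F^\infty$ by at most $1-1/K_1$. No iteration increases this gap, so it decays geometrically. The step lengths do too, because $\frac\theta2\|x^{t+1}-x^t\|^2\le F(x^t)-F^\infty$. Thus $x^t$ converges R-linearly, and its limit lies in $\mathcal X$. ∎

## D Proofs of Results in Section 7

### D.1 Proof of Theorem 7.1

Both methods minimize the strongly convex function $y_3+\frac14\|y-x\|^2$ over the $y\in\Omega$ that agree with $x$ outside $B$. The block $\{1,2\}$ never moves. The quarter turn $(x_1,x_2,x_3)\mapsto(x_2,-x_1,x_3)$ preserves the problem. It exchanges $\phi_1$ with $\phi_2$, and the block $\{1,3\}$ with $\{2,3\}$.

Call $x\in\Omega$ a *ridge point* if $\phi_1=\phi_2=x_3>0$ there.

**Step 1: the updates.** *If $x\in\Omega$, $x_2\ne0$ and $|x_1|\le2|x_2|$, then block $\{1,3\}$ leads to a ridge point with $x_1^+=-\lambda x_2$ for some $\lambda\in(\frac34,1)$.*

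By a half turn, assume $b\triangleq x_2\in(0,\frac1{30}]$. At $(-b,b)$ we have $\phi_1=b+b^2<b+9b^2=\phi_2$. At $(-\frac34b,b)$ we have $\phi_2=\frac34b+\frac{25}4b^2<b\le\phi_1$. So $\phi_1(\xi,b)=\phi_2(\xi,b)\triangleq\zeta$ for some $\xi\in(-b,-\frac34b)$.

At $(\xi,b)$, the derivatives of $\phi_1$ and $\phi_2$ in the first variable are $2(\xi+2b)\ge2b$ and $-1-4(b-2\xi)\le-2b$. By convexity, every $(y_1,b,y_3)\in\Omega$ satisfies
$$y_3-\zeta\ge2b\,|y_1-\xi|.$$
In particular $\zeta\le x_3$, so $(\xi,b,\zeta)\in\Omega$. Since $|\xi-x_1|\le3b$ and $1+\frac12(\zeta-x_3)\ge\frac34$, we get
$$\tfrac12(\xi-x_1)(y_1-\xi)+\big(1+\tfrac12(\zeta-x_3)\big)(y_3-\zeta)\ge0.$$
This is the optimality condition of the subproblem, so $x^+=(\xi,b,\zeta)$.

By symmetry, if $x_1\ne0$ and $|x_2|\le2|x_1|$, then block $\{2,3\}$ leads to a ridge point with $x_2^+=\lambda x_1$ for some $\lambda\in(\frac34,1)$.

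**Step 2: the error bound.** By rotation, assume $b=x_2\ge|x_1|$. If $b=0$, block $\{1,3\}$ moves $x$ to the origin, so $\|x\|\le3\mathcal R(x)$.

Let $b>0$. Use block $\{1,3\}$ if $x_1\ge-b/2$, and block $\{2,3\}$ otherwise. By Step 1, the move has length $\|\bar d\|\ge b/4$. It ends at a ridge point with $|x_1^+|,|x_2^+|\le b$ and $x_3^+\le b+9b^2\le1.3b$. Hence $\|x^+\|\le2b\le8\|\bar d\|$. There are three blocks, so
$$\|x\|\le9\|\bar d\|\le27\,\mathcal R(x).$$
The problem is convex with unique minimizer $0$, which is therefore its only critical point. By the error bound, it is also the only CWS-point.

**Step 3: slow descent.** Take $x^0$ to be a ridge point. One exists by Step 1 applied to $(0,\frac1{60},\frac1{30})$. At any ridge point, the equations $\phi_1=\phi_2=x_3$ give
$$0.7\,x_3\le x_3-9x_3^2\le|x_i|\le x_3\qquad(i=1,2).$$
So both forms of Step 1 apply, and all iterates are ridge points.

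Each update leaves $x_1$ or $x_2$ unchanged, so $x_3^+\ge\min\{|x_1|,|x_2|\}\ge x_3-9x_3^2$. Consequently
$$\frac1{x_3^+}\le\frac1{x_3}+\frac9{1-9x_3}\le\frac1{x_3}+13.$$
Summing over the iterations proves the claim. ∎

### D.2 Proof of Theorem 7.2

Write $x=(\alpha,1-\alpha)$ with $\alpha\in[0,1]$. Then $F=-2\alpha^2+3\alpha-1$. Both subproblems are strictly convex quadratics in one variable. Solving them shows that $\alpha^+$ is the projection of $\alpha+c(\alpha-\frac34)$ onto $[0,1]$, where $c=2$ for BCD-g and $c=\frac23$ for BCD-l-$k$.

The stationary points are $\alpha\in\{0,\frac34,1\}$. Each update either ends at an endpoint or changes $\alpha$ by $c|\alpha-\frac34|$. This gives the error bound with $\delta=3/2$. Finally, $e_1$ is a fixed point with $F(e_1)=0$, while $F(e_2)=-1=\min_DF$. ∎

### D.3 Proof of Theorem 7.3

Block $\{2,3\}$ never moves. For $j\in\{2,3\}$, block $\{1,j\}$ minimizes $-6\eta+\eta^2$ over $\eta\in[-x_1,x_j]$, so it transfers all of $x_j$ to the first coordinate. Hence
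$$3\,\mathcal R(x)=\sqrt2\,(x_2+x_3)\ge\|x-e_1\|.$$
The problem is convex with unique minimizer $e_1$, so $e_1$ is the only stationary point in either sense.

At $x^0=e_2$ we have $r^0=1$ and $q^0=6$. The next iterate is $e_1$ with probability $\frac13$, and $e_2$ otherwise. The left side of (5) equals $\frac{14}3$, while the right side equals $3$. ∎
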